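# Learning Jumps between Approximately Gaussian Modes in Polynomial Time, Given Pilot Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode-jumping samplers propose from a mixture that must first be fitted to the target. We give a burn-in algorithm that fits such a mixture in polynomial time. It uses evaluations of the unnormalised target $\pi$ on $\mathbb R^d$ and draws from a pilot sampler with unknown density $\rho$. Let $\varphi$ be a Gaussian density with covariance between $r^2I$ and $R^2I$. Suppose that $\pi\ge\alpha\varphi$ and $\rho\ge\alpha\varphi$, each outside a set of $\varphi$-probability $\varepsilon$, where $\varepsilon$ is below a universal constant. In time polynomial in $d$, $1/\alpha$, $1/\varepsilon$ and $\log(R/r)$, the algorithm returns a Gaussian mixture $q$. With high probability, $q\ge(\alpha\varepsilon)^C\varphi$ outside a set of $\varphi$-probability $2\varepsilon$, for a universal $C$. Nothing else is assumed about $\pi$.

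We then specialise to the Jumping Adaptive Multimodal Sampler of Pompe, Holmes and Łatuszyński. Let $\pi$ be within a factor $b$ of a mixture of $N$ Gaussians with covariances in the above range, and let $\rho\ge\pi/b$. After our burn-in, the jump moves reach total variation error $O(\delta)$ in $(Nb/\delta)^{O(1)}$ steps, whatever the dimension. The components may overlap arbitrarily and the target need not be continuous. Running times are counted in exact real arithmetic, and the exponents are large.

## 1. Introduction

A Markov chain that makes local moves rarely passes between the modes of a multimodal target. Pompe, Holmes and Łatuszyński (2020) divide the difficulty into three tasks:

1. locating the regions that carry the mass;
2. moving from one region to another;
3. learning the geometry of each region.

Their Jumping Adaptive Multimodal Sampler (JAMS) attaches an elliptical distribution to every mode, fits it from a Hessian and from labelled samples, and uses it to propose jumps. They prove ergodicity and a weak law of large numbers under regularity conditions.

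These results say that adaptation does not spoil the limit. They leave open whether useful jumps are found in a reasonable time. In high dimensions this is the main concern. A fixed relative error in all the variances makes Gaussian jumps exponentially unlikely to be accepted, and fitting a mixture is a non-convex problem.

Local maxima are also an unreliable guide. An equal mixture of $\mathcal N(0,I)$ and $\mathcal N(0,4I)$ has one maximum and two nearly disjoint components. A bounded perturbation of the log-density can create any number of maxima with arbitrary Hessians.

We therefore ask the following question. Suppose that the first task has been done in a weak sense, so that a pilot sampler visits every important region, possibly with badly wrong frequencies. If the target is comparable to a Gaussian mixture, can efficient jumps be learned in polynomial time? We prove that they can.

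### 1.1. Other approaches

**Tempering and advice.** Tempering can be exponentially slow when modes differ in shape (Woodard et al., 2009). Ge et al. (2018) give polynomial bounds for mixtures of translates. They also prove an exponential query lower bound for perturbed mixtures of two Gaussians with unequal variances, so some advice is necessary.

Given samples from the target itself, Koehler et al. (2024) and Huang et al. (2024) show that a local chain started at a random sample produces a fresh one. Given warm start points, Lee and Santana-Gijzen (2025) prove polynomial bounds for a reweighted form of the annealed leap-point sampler of Tawn et al. (2021). They assume that each component keeps substantial mass when tilted towards its own point. In these bounds every new sample costs at least a local relaxation time, and no explicit proposal is learned. Mode weights are a recognised difficulty even when the modes are known (Grenioux et al., 2025; Monmarché, 2026).

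**Fitted proposals.** Egéa et al. (2026) analyse mixtures of Laplace approximations. Mixtures fitted by EM appear in Andrieu and Moulines (2006), Cappé et al. (2008) and Bai et al. (2011). Boosting adds one component at a time (Li and Barron, 1999; Campbell and Li, 2019), and its guarantees assume that a non-convex search for that component can be carried out. Finite-time bounds for learning a single preconditioner concern log-concave targets (Hird et al., 2026; Hofgard and Lindsey, 2026).

**Learning from samples.** With arbitrary covariances, algorithms that see only samples have running times whose exponent grows with the number of components (Moitra and Valiant, 2010) or with the inverse fraction of inliers (Ivkov and Kothari, 2022). There are statistical query and cryptographic lower bounds (Diakonikolas et al., 2017; Bruna et al., 2021). Our setting differs in two ways: the density can be evaluated, and polynomial factors in the fit are acceptable because a Metropolis step corrects them. In spirit our result is closer to the list-decoding theorem of Goldreich and Levin (1989).

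### 1.2. Contribution

We use the same symbol for a density and its measure.

**Definition 1.1.** A density $p$ *$(\theta,\varepsilon)$-covers* a density $\varphi$ if $\varphi\{p<\theta\varphi\}\le\varepsilon$.

Theorem 3.1 says that any Gaussian covered by both the target and the pilot, with $\varepsilon$ small and covariance in a known range, is also covered by a mixture computed in polynomial time. The loss is polynomial and does not depend on the dimension. The rest of the target is arbitrary, and it may outweigh the Gaussian everywhere.

To our knowledge, this is the first method for fitting a mixture proposal that is polynomial jointly in the dimension and the number of components without separation or smoothness assumptions. The burn-in is new; we do not prove this bound for the original adaptation rule of JAMS.

The proof has three main steps:

- The Hessian at a mode is replaced by a regression of smoothed scores around a random point. Its squared errors, summed over all smoothing scales, are bounded by a relative entropy.
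- Randomly weighted averages of these estimates drive a descent on the covariance matrix. The whole descent succeeds with inverse polynomial probability.
- An affine combination of three draws from the fitted mixture restores the tails lost in fitting, so the procedure can be repeated without erosion.

Several ingredients are borrowed. Our random windows are those of stochastic localisation (Eldan, 2013; El Alaoui and Montanari, 2022), and Lee and Santana-Gijzen also remove Gaussian windows gradually. The entropy identity is from Verdú (2010). Our probe is a step of the proximal sampler (Lee et al., 2021). The weights follow the usual analysis of exponential aggregation (Catoni, 2004). The last step rests on hypercontractivity (Nelson, 1973).

Section 2 presents the algorithm. Section 3 gives the results for arbitrary targets, and Section 4 specialises them to JAMS. Section 5 contains examples and Section 6 a discussion. All proofs are in Supplementary Material A.

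## 2. The sampler

We can evaluate $f=Z\pi$, where $Z$ is unknown, and draw independently from $\rho$. Running time counts these calls together with exact real arithmetic, elementary functions, spectral decompositions, and uniform and Gaussian draws. The letters $C,c$ denote positive universal constants that may change between occurrences. Numbered constants are fixed.

### 2.1. Main algorithm

The burn-in returns a mixture $q=\sum_iw_iQ_i$ of Gaussian densities. We use it in the augmented target of JAMS,
$$\tilde\pi(x,i)=\pi(x)\,\frac{w_iQ_i(x)}{q(x)}.$$

**Algorithm 1 (jump move from $(x,i)$).** Propose a label $k$ with probability $w_k$ and a point $y\sim Q_k$. Accept $(y,k)$ with probability
$$\min\Big\{1,\frac{f(y)q(x)}{f(x)q(y)}\Big\}.$$

This is the independent proposal jump of JAMS with $R_{J,k}=Q_k$ and $a_{ik}=w_k$. The labels now index fitted components and need not correspond to local maxima.

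### 2.2. Burn-in algorithm

The inputs are $\alpha,\varepsilon\in(0,1)$, a failure probability $\zeta\le1/2$, and bounds $0<r\le R$. Put
$$\alpha'=\alpha/20,\qquad K=\log\frac1{\alpha'\varepsilon},\qquad L=C_1K.$$
The universal constant $C_1$, and the constants $C_2$ and $T$ below, are fixed in the proofs.

#### 2.2.1. Removing a window

Let
$$\ell_0=\log\Big(1+\frac{10dR^2}{\varepsilon^2r^2}\Big),\qquad h=\frac{c\,\varepsilon^4}{d^2\ell_0},\qquad \beta_k=\frac{(1+h)^k-1}{R^2}.$$
Let $k_*$ be the first index with $\beta_k\ge10d/(\varepsilon r)^2$, and write $\beta_*=\beta_{k_*}$.

**Algorithm 2 (burn-in).** Repeat the following $\lceil16\alpha^{-1}\log(1/\zeta)\rceil$ times independently, and return the average of the resulting mixtures.

1. Draw $X\sim\rho$. Generate $Y_\beta=\beta X+B_\beta$ at the times $\beta_k$, where $B$ is a standard Brownian motion.
2. Set $q=\mathcal N(Y_{\beta_*}/\beta_*,\,I/\beta_*)$.
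3. For $k=k_*,\dots,0$, replace $q$ by the output of Algorithm 3 applied to $q$ and
$$f_k(x)=f(x)\exp\big(\langle Y_{\beta_k},x\rangle-\beta_k|x|^2/2\big).$$

#### 2.2.2. Refining a mixture

**Algorithm 3 (refinement of $q$ for an unnormalised density $f$).**

1. *Truncate.* From an empirical quantile, find $z_*$ such that
$$q\{f>z_*q\}\le\varepsilon e^{-L},\qquad q\{f\ge z_*q\}\ge\varepsilon e^{-L}/4.\tag{2.1}$$
Define $g=\min\{1,f/(z_*q)\}$, $a=\int gq$ and $p=gq/a$. Compute an estimate $\hat a$ of $a$ within a factor 2, and set $\hat p=gq/\hat a$.
2. *Select.* Start with $E=\emptyset$ and draw candidates $Q$ from Algorithm 4. For each, let $E_Q=\{Q\ge e^{-L/10}\hat p\}$ and estimate $p(E_Q\setminus E)$ within $e^{-L/10}$. If the estimate is at least $2e^{-L/10}$, keep $Q$ and add $E_Q$ to $E$. Stop after $n_1$ consecutive rejections.
3. *Recombine.* Let $q_1$ be the equal mixture of the kept candidates. Return the law $q'$ of $(2X_1+2X_2-X_3)/3$, where the $X_i$ are independent with law $q_1$.

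The number $n_1$ and a time limit for each candidate are set in the proof of Proposition 3.2. If a step is undefined, or more than $e^{L/10}$ candidates are kept, the input $q$ is returned.

#### 2.2.3. Probing the density around a point

Let $J=\lceil100L\rceil$ and $M=\lceil4d^2e^K(2J+1)\rceil$. A *probe* at $x$, with an invertible matrix $\Lambda$ and a scale $s>0$, repeats the following $M$ times:

- Draw $\xi\sim\mathcal N(0,I)$ and set $y=x+\sqrt s\,\Lambda\xi$.
- Draw $x''$ from the density proportional to $p(x'')\exp\big(-|\Lambda^{-1}(y-x'')|^2/(2s)\big)$.
- Set $\xi'=\Lambda^{-1}(y-x'')/\sqrt s$.

The probe returns the average $\hat v$ of the vectors $\xi'$ and the symmetric part $\hat H$ of the average of $\xi'\xi^{\mathsf T}$.

All draws from $p$ and its Gaussian tilts are made exactly by rejection. We propose from the same tilt of $q$, which is a Gaussian mixture, and accept with probability $g$.

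#### 2.2.4. Generating a candidate

Set
$$R_0^2=32C_2L,\qquad\eta=\frac1{4\max\{R_0^2,\,2J+1\}},\qquad n=\lceil T/\eta\rceil,\qquad n_0=\lceil4R_0^2e^{3n}\rceil.$$
Let $\mathcal H$ be the Euclidean space of tuples $F=(F^j)_{|j|\le J}$ of symmetric $d\times d$ matrices, with $|F|^2=\sum_j\|F^j\|_F^2$. Write $A_+$ for the positive part of a symmetric matrix.

Given $(x,\Lambda,s)$, probe at the scales $2^js$ to obtain matrices $\hat H^j$, and form the tuple
$$\hat H^0-\tfrac{s}{1+s}I\ \ (j=0),\qquad(\hat H^j-\tfrac12I)_+\ \ (j<0),\qquad(\tfrac12I-\hat H^j)_+\ \ (j>0).\tag{2.2}$$
The *feature* of $x$ is the projection of this tuple onto the ball of radius $R_0$ in $\mathcal H$. Define $\Theta:\mathcal H\to\mathcal H$ by $\Theta(F)^0=F^0$ and $\Theta(F)^j=(F^j-\frac14I)_+$ for $j\ne0$. A *random scale* is an $s$ with $\log_2s$ uniform on $[-\frac12,\frac12]$.

**Algorithm 4 (candidate).**

1. Choose a component of $q$ uniformly, and let $\Lambda_0$ be the Cholesky factor of its covariance.
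2. For $t=0,\dots,n-1$:
   - Draw a random scale $s_t$ and $n_0$ fresh points from $p$.
   - For each point, compute its features $F_0,\dots,F_t$ for $(\Lambda_0,s_0),\dots,(\Lambda_t,s_t)$, and its weight
   $$W_t=\exp\sum_{l<t}\big(\langle\Xi_l,F_l\rangle-\tfrac\eta2|F_l|^2\big).$$
   - Let $\hat F_t$ be the weighted average of the features $F_t$, and put $(G^j)=\Theta(\hat F_t)$.
   - Set $G=\sum_{j\le0}G^j-\sum_{j>0}G^j$ and $\Lambda_{t+1}=\Lambda_t\exp(-\eta G/2)$.
   - Draw $\Xi_t\sim\mathcal N(0,\eta\,\mathrm{Id}_{\mathcal H})$.
3. Choose $\Lambda$ uniformly from $\Lambda_0,\dots,\Lambda_n$.
4. Draw a random scale $s$ and $x'\sim p$, and probe at $x'$. Return
$$Q=\mathcal N\big(x'-(1+s)s^{-1/2}\Lambda\hat v,\ \Lambda\Lambda^{\mathsf T}\big).$$

### 2.3. Further comments

A draw from $p$ may be informative about a given Gaussian with probability only $e^{-K}$, and the descent takes order $K$ rounds. Relying on a new lucky draw in every round would cost $e^{O(K^2)}$, which is not polynomial. Reusing one draw would make $\Lambda_t$ depend on it and invalidate the error bound.

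The random weights avoid both problems. They imitate the posterior weights given noisy observations of the correct features. Pure noise resembles those observations closely enough with probability $e^{-O(K)}$, for all rounds together.

## 3. Theoretical results for arbitrary targets

**Theorem 3.1.** There are universal constants $C$ and $\varepsilon_0>0$ with the following property. Let $\pi,\rho$ be any probability densities on $\mathbb R^d$, and let $\varepsilon\le\varepsilon_0$. Algorithm 2 runs in time at most
$$\Big(\frac{d\,\log(2R/r)\,\log(1/\zeta)}{\alpha\varepsilon}\Big)^{C}$$
and returns a Gaussian mixture $q$ with at most $(\alpha\varepsilon)^{-C}\log(1/\zeta)$ components.

Fix any Gaussian $\varphi=\mathcal N(\mu,\Sigma)$ with $r^2I\preceq\Sigma\preceq R^2I$ that is $(\alpha,\varepsilon)$-covered by both $\pi$ and $\rho$. With probability at least $1-\zeta$, the mixture $q$ $\big((\alpha\varepsilon)^C,2\varepsilon\big)$-covers $\varphi$.

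From now on $\varepsilon\le\varepsilon_0$. The main work is to show that one refinement improves both parameters of a cover.

**Proposition 3.2.** Let $q$ have at most $e^L$ components, and let $\zeta'\le1/2$. Algorithm 3 can be run in time $(de^L\log(1/\zeta'))^C$, and its output $q'$ has at most $e^L$ components. Suppose that a Gaussian $\varphi$ is $(\alpha',20\varepsilon)$-covered by $f/\int f$ and $(e^{-L},2\varepsilon)$-covered by $q$. Then, with probability at least $1-\zeta'$, it is $(2e^{-L},\varepsilon)$-covered by $q'$.

In the next three lemmas, $p$ is the truncated density of Algorithm 3, $\varphi=\mathcal N(\mu,\Sigma)$, and $U$ is a fixed set such that
$$\varphi(U)\ge\varepsilon,\qquad p\ge\alpha'\varphi\ \text{ on }U.\tag{3.1}$$
Write $\nu=\varphi(\cdot\mid U)$, so that $\nu\le e^K\varphi$ and $\nu\le e^Kp$. Let $\lambda_i$ be the eigenvalues of $\Sigma_\Lambda=\Lambda^{-1}\Sigma\Lambda^{-\mathsf T}$. We measure the error of $\Lambda$ by
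$$\Psi(\Lambda)=\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.$$
This is twice the Bhattacharyya distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Lambda\Lambda^{\mathsf T})$. Finally, put $H_s=s(\Sigma_\Lambda+sI)^{-1}$.

**Lemma 3.3 (probe).** For each fixed $\Lambda$ there is a function $\mathcal E\ge0$ with $\int_0^\infty\mathcal E(s)\,ds/s\le8K$ such that a probe at $x\sim\nu$ satisfies
$$\mathbb E\Big[\big|\hat v-s^{-1/2}H_s\Lambda^{-1}(x-\mu)\big|^2+\|\hat H-H_s\|_F^2\Big]\le\mathcal E(s)+\frac1{2J+1}.$$

**Lemma 3.4 (covariance).** For every $\gamma\in(0,1)$ there are constants $T=T(\gamma)$ and $C(\gamma)$ with the following property. If $C_1\ge C(\gamma)$ and $\Psi(\Lambda_0)\le4L$, then Steps 2 and 3 of Algorithm 4 give $\Psi(\Lambda)\le\gamma L$ with probability at least $e^{-C(\gamma)L}$.

**Lemma 3.5 (centre).** There is a universal $C_3\ge1$, not depending on $C_1$ or $T$, with the following property. Fix $\Lambda$ and put $K_1=C_3(\Psi(\Lambda)+K)$. With probability at least $e^{-K_1}$, Step 4 of Algorithm 4 returns a $Q$ with
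$$\varphi\big(U\cap\{Q\ge e^{-K_1}\varphi\}\big)\ge e^{-K_1}.$$

**Lemma 3.6 (recombination).** Suppose that a density $q_1$ $(\theta,\delta)$-covers a Gaussian $\varphi$. Then the law of $(2X_1+2X_2-X_3)/3$, for independent $X_i\sim q_1$, $(\theta^3/2,\,108\,\delta^{18/13})$-covers $\varphi$.

## 4. Efficiency of the learned jumps

### 4.1. Overview of the assumptions

Let $b\ge1$, $0<\delta\le1/12$ and $\varepsilon\le\min\{\varepsilon_0,\delta/b\}$. We assume that some probability measure $\mathbb M$ on Gaussian densities satisfies two conditions:

- **(a)** $\pi\le b\int\varphi\,\mathbb M(d\varphi)$ outside a set of $\pi$-probability $\delta$.
- **(b)** With $\mathbb M$-probability at least $1-\delta/b$, the density $\varphi$ satisfies the hypotheses of Theorem 3.1.

Condition (a) says that Gaussians account for most of the target. Condition (b) says that most of these Gaussians are present in both the target and the pilot. The algorithm does not know $\mathbb M$.

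### 4.2. Theoretical results for JAMS

**Theorem 4.1.** Assume (a) and (b), and run Algorithm 2 with failure parameter $\zeta\varepsilon$. Put $\theta=(\alpha\varepsilon)^C$ for a suitable universal $C$. With probability at least $1-\zeta$, the output $q$ has all of the following properties.

1. $\pi\{q<\theta\pi\}\le6\delta$.
2. Start Algorithm 1 from the law $w_iQ_i(x)$. After $k$ jump moves, its total variation distance from $\tilde\pi$ is at most $12\delta+e^{-k\theta/2}$.
3. The average of $f/q$ over at least $8/(\theta\delta^2)$ independent draws from $q$ estimates $Z$ within relative error $49\delta$, with probability at least $3/4$.

Subsequent local moves preserve $\tilde\pi$, so they cannot increase the distance in part 2.

**Corollary 4.2.** Let $q^*$ be a mixture of $N$ Gaussians with arbitrary weights and means, and covariances between $r^2I$ and $R^2I$. Suppose that
$$q^*/b\le\pi\le b\,q^*,\qquad\rho\ge\pi/b.$$
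Then the conclusions of Theorem 4.1 hold with $\theta=(\delta/(Nb))^C$, after a burn-in polynomial in $d$, $N$, $b$, $1/\delta$, $\log(2R/r)$ and $\log(1/\zeta)$.

In the setting of the corollary, the number of target evaluations per sample after the burn-in depends on neither the dimension nor the conditioning.

## 5. Examples

### 5.1. Mixture of Gaussians

The first example of Pompe et al. is an equal mixture of two spherical Gaussians with different variances. Multiply it by $e^{u(x)}$, for any measurable $u$ with $|u|\le1$, and renormalise. Maxima and Hessians now carry no reliable information.

Suppose that the pilot draws from the two unperturbed Gaussians with weights at least $1/100$ each. Corollary 4.2 then applies with $N=2$ and a constant $b$. The same holds with arbitrary means and covariances, and the burn-in remains polynomial in $d$ for condition numbers as large as $2^{\mathrm{poly}(d)}$.

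### 5.2. Mixture of $t$ distributions

Let $\pi$ be a mixture of multivariate $t_7$ densities with weights at least $w$, and let $\rho\ge\pi/b$. Each component is a mixture of the Gaussians $\varphi_u=\mathcal N(\mu,\Sigma/u)$, with $u\sim\mathrm{Gamma}(7/2,7/2)$. For small $\varepsilon$, we have $u\in[\varepsilon,2\log(1/\varepsilon)]$ with probability at least $1-\varepsilon$.

For $0\le v\le d^{-1/2}$ and $x\sim\varphi_u$,
$$\log\frac{\varphi_{u(1+v)}(x)}{\varphi_u(x)}\ge-\frac{(\chi^2_d-d)_+}{2\sqrt d}-\frac14,$$
where $\chi_d^2$ is the squared Mahalanobis distance of $x$. The right side exceeds $-3\log(1/\varepsilon)$ with probability at least $1-\varepsilon$. For $u$ in the stated range, the interval $[u,u(1+d^{-1/2})]$ has Gamma probability at least $\varepsilon^C/\sqrt d$.

Hence Theorem 4.1 applies with $\alpha=w\varepsilon^C/(b\sqrt d)$, once the covariance bounds are widened to allow for $u$. Here the number of jumps is polynomial in $d$.

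## 6. Summary and discussion

For targets comparable to a Gaussian mixture, a pilot that visits every region often enough suffices to learn jumps in polynomial time. Overlap, unequal covariances and roughness of the density do not create a further exponential barrier.

The result has three limitations.

- The exponent $C$ is large and $\varepsilon_0$ is very small, so the algorithm is not practical as stated. We have not analysed rounding errors.
- The advice consists of pilot samples. We make no claim when only the locations of the maxima are given.
- The Gaussians must be covered by the target. We do not treat the case where one knows only that $\pi\le bq^*$, as for heavily truncated Gaussians. That case would give a guarantee relative to the best Gaussian mixture proposal for every target, and it is a natural next question.

# Supplementary Material A

## 7. Proofs for Section 3

We use three known results.

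**Mismatched estimation** (Verdú, 2010). Write $p_s=p*\mathcal N(0,sI)$. If $p$ has finite second moments and $\nu/p$ is bounded, then
$$\int_0^\infty\mathbb E_{\nu_s}\big|\nabla\log\nu_s-\nabla\log p_s\big|^2ds\le2\,\mathrm{KL}(\nu\|p).\tag{7.1}$$
To recall why, compare the laws of $(\beta X+B_\beta)_\beta$ under the two priors. By Girsanov's theorem, their relative entropy is half the expected integral of the squared difference of the posterior means. Data processing bounds it by $\mathrm{KL}(\nu\|p)$. Substituting $s=1/\beta$, and using that the posterior mean is $y+s\nabla\log p_s(y)$, gives (7.1).

**Gaussian quadratic forms** (Laurent and Massart, 2000, Lemma 1, applied to each sign). For independent standard normal $z_i$, real $\sigma_i$ and $\kappa>0$,
$$\mathbb P\Big(\sum_i\sigma_i(z_i^2-1)>4|\sigma|_2\sqrt\kappa+2|\sigma|_\infty\kappa\Big)\le2e^{-\kappa}.\tag{7.2}$$

**Hypercontractivity** (Nelson, 1973). Let $X,X'$ be jointly Gaussian with common law $\varphi=\mathcal N(\mu,\Sigma)$ and cross-covariance $\sigma\Sigma$, where $|\sigma|\le1$. For every measurable $B$,
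$$\mathbb E\big[\mathbb P(X'\in B\mid X)^2\big]\le\varphi(B)^{2/(1+\sigma^2)}.\tag{7.3}$$

### Proof of Lemma 3.3

A linear change of variables reduces the claim to $\Lambda=I$. Define
$$u_s=\sqrt s\,\nabla\log(p_s/\varphi_s),\qquad\mathcal E(s)=\mathbb E_{\nu_s}|u_s|^2.$$
The density $p\le q/a$ has finite second moments, and both $\mathrm{KL}(\nu\|p)$ and $\mathrm{KL}(\nu\|\varphi)$ are at most $K$. Apply (7.1) to $p$ and to $\varphi$, and use $|x-y|^2\le2|x|^2+2|y|^2$. This gives $\int\mathcal E(s)\,ds/s\le8K$.

In one repetition of the probe,
$$\mathbb E[\xi'\mid x,\xi]=-\sqrt s\,\nabla\log p_s(y)=s^{-1/2}H_s(x-\mu)+H_s\xi-u_s(y).$$
Given $x$, the biases of $\xi'$ and $\xi'\xi^{\mathsf T}$ are therefore $-\mathbb E[u_s(y)\mid x]$ and $-\mathbb E[u_s(y)\xi^{\mathsf T}\mid x]$. The functions $1,\xi_1,\dots,\xi_d$ are orthonormal. By Bessel's inequality, the squared biases sum to at most $\mathbb E[|u_s(y)|^2\mid x]$, whose mean is $\mathcal E(s)$.

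If $x$ had law $p$, then $(x'',y)$ would have the law of $(x,y)$, and $\xi'$ would be standard normal. Since $\nu\le e^Kp$, the mean conditional variance of the two averages is at most
$$\frac{e^K}M\,\mathbb E_p\big[|\xi'|^2(1+|\xi|^2)\big]\le\frac{4d^2e^K}{M}\le\frac1{2J+1}.$$
Taking the symmetric part cannot increase the error. ∎

### Proof of Lemma 3.4

Let $F^*=F^*(\Lambda,s)$ be the tuple (2.2) with each $\hat H^j$ replaced by $H_{2^js}$. The map $A\mapsto A_+$ is the projection onto a convex cone, so it is 1-Lipschitz in the Frobenius norm. Hence $\Theta$ is 1-Lipschitz too.

*Step 1: the exact features measure $\Psi$.* We claim that there are universal $c_2,C_2$ such that, whenever $\Psi\le32L$,
$$c_2\Psi\le|\Theta(F^*)|^2\le|F^*|^2\le C_2\Psi.\tag{7.4}$$
All the matrices involved are functions of $\Sigma_\Lambda$, so consider one eigenvalue $\lambda$ and put $\ell=|\log\lambda|$. It contributes $\log\cosh(\ell/2)\asymp\min\{\ell^2,\ell\}$ to $\Psi$. In particular $\ell/\log2\le J$.

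Its entry in $F^{*0}$ is
$$\frac s{s+\lambda}-\frac s{s+1}=\vartheta\,\frac{1-\lambda}{1+\lambda},\qquad\vartheta=\frac{s(1+\lambda)}{(s+\lambda)(s+1)}\in\big[\tfrac13,\tfrac23\big].\tag{7.5}$$
The square of this entry is comparable to $\min\{\ell^2,1\}$.

For $j\ne0$ the entry lies in $[0,\frac12]$, and it vanishes unless $2^js$ lies strictly between $\lambda$ and 1. There are at most $2\ell/\log2$ such $j$, and none if $\ell\le\frac12\log2$. The entry is at least $3/8$ when, in addition, $2^js$ and $\lambda$ differ by a factor of at least 7. This holds for at least $\ell/\log2-5$ indices. Summing over $j$ and over the eigenvalues proves (7.4), and fixes $C_2$.

*Step 2: one update.* Suppose that $\Psi_t:=\Psi(\Lambda_t)\le32L$, and write $D=\hat F_t-F_t^*$, where $F_t^*=F^*(\Lambda_t,s_t)$. Up to an additive constant,
$$\Psi(\Lambda_te^{-vG/2})=\log\det(\Sigma_{\Lambda_t}+e^{-vG})+\tfrac v2\operatorname{tr}G.$$
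The derivative at $v=0$ is $-\langle G,\Gamma\rangle$, where $\Gamma=H_1-\frac12I$. The second derivative is $\operatorname{tr}(G^2A_v)-\operatorname{tr}(GA_vGA_v)$, where
$$0\preceq A_v=e^{-vG/2}(\Sigma_{\Lambda_t}+e^{-vG})^{-1}e^{-vG/2}\preceq I.$$
It is therefore at most $\|G\|_F^2$.

We bound $\langle G,\Gamma\rangle$ term by term. By (7.5), $\langle F^{*0},\Gamma\rangle\ge\frac34\|F^{*0}\|_F^2$ and $\|\Gamma\|_F\le\frac32\|F^{*0}\|_F$. Consequently
$$\langle G^0,\Gamma\rangle\ge\tfrac12\|F^{*0}\|_F^2-\tfrac94\|D^0\|_F^2\ge\tfrac14\|G^0\|_F^2-3\|D^0\|_F^2.$$
For $j<0$, the matrix $H_s$ increases with $s$, and $x\ge2(x_+-\frac14)$ on $[-\frac12,\frac12]$. Thus $\Gamma\succeq2(F^{*j}-\frac14I)$. Since $G^j=(\hat F^j-\frac14I)_+$,
$$\langle G^j,\Gamma\rangle\ge2\|G^j\|_F^2-2\langle G^j,D^j\rangle\ge\|G^j\|_F^2-\|D^j\|_F^2.$$
For $j>0$ the same argument applies with $-\Gamma$ in place of $\Gamma$. Altogether,
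$$\langle G,\Gamma\rangle\ge\tfrac14|\Theta(\hat F_t)|^2-3|D|^2.$$

We also have $\eta\|G\|_F^2\le\eta(2J+1)|\Theta(\hat F_t)|^2\le\frac14|\Theta(\hat F_t)|^2$. By (7.4), $|\Theta(\hat F_t)|^2\ge\frac12c_2\Psi_t-|D|^2$. Combining these bounds gives
$$\Psi_{t+1}\le\big(1-c_2\eta/16\big)\Psi_t+4\eta\,|\hat F_t-F^*_t|^2.\tag{7.6}$$

*Step 3: a change of measure.* Let $\tau$ be the first $t$ with $\Psi_t\notin(\gamma L,32L]$, capped at $n$. For $t<\tau$, (7.4) gives $|F_t^*|\le R_0$. Let $\mathbb P^*$ be the law of the algorithm in which
$$\Xi_t=\eta F_t^*\,\mathbf 1_{\{t<\tau\}}+\sqrt\eta\,Z_t,$$
with $Z_t$ independent standard Gaussians in $\mathcal H$. The chain rule gives
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\le n\eta R_0^2/2\le n/8.\tag{7.7}$$

Let $\omega$ consist of a point $x$ and an independent random seed for all its probes. Denote its law by $\bar p$ when $x\sim p$, and by $\bar\nu$ when $x\sim\nu$. Then $\bar\nu\le e^K\bar p$. Given the history of the algorithm, the features and weights are functions of $\omega$. Put
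$$\Delta_t(\omega)=\big(F_t(\omega)-F_t^*\big)\mathbf 1_{\{t<\tau\}},\qquad V_t(\omega)=\exp\sum_{l<t}\big(\sqrt\eta\langle Z_l,\Delta_l\rangle-\tfrac\eta2|\Delta_l|^2\big).$$
We have $\sqrt\eta\,|\Delta_t|\le1$. For $t\le\tau$, expanding the square shows that $V_t/W_t$ does not depend on $\omega$.

For $t<\tau$, projection onto the ball cannot increase the distance to $F_t^*$. The scale $s_t$ is drawn after $\Lambda_t$. Summing Lemma 3.3 over $j$ and averaging over $s_t$ therefore gives
$$\mathbb E^*\!\int|\Delta_t|^2d\bar\nu\le\frac{8K}{\log2}+1\le13K.\tag{7.8}$$

*Step 4: the weighted means are accurate.* We first record an inequality for Gaussian shifts. Let $\mathsf a$ be a random vector with $|\mathsf a|\le1$ and mean $\bar{\mathsf a}$. For a standard Gaussian $Z$, put $S=\mathbb E_{\mathsf a}\exp(\langle Z,\mathsf a\rangle-|\mathsf a|^2/2)$. Then
$$\mathbb E[-\log S]\ge\mathbb E(\sqrt S-1)^2\ge|\bar{\mathsf a}|^2/6.\tag{7.9}$$
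The first inequality follows from $\mathbb ES=1$ and $-\log S\ge2(1-\sqrt S)$. For the second, take a unit vector $v$ and write
$$\langle v,\bar{\mathsf a}\rangle=\mathbb E\big[\langle v,Z\rangle(\sqrt S+1)(\sqrt S-1)\big].$$
Now apply Cauchy–Schwarz, using $\mathbb E[\langle v,Z\rangle^2(\sqrt S+1)^2]\le2\,\mathbb E[\langle v,Z\rangle^2(S+1)]\le6$.

Let $\bar F_t=\int F_tW_t\,d\bar p\big/\!\int W_t\,d\bar p$. Apply (7.9) conditionally to each ratio $\int V_{t+1}d\bar p\big/\!\int V_td\bar p$ and sum over $t$. This yields
$$\frac\eta6\,\mathbb E^*\sum_{t<\tau}|\bar F_t-F_t^*|^2\le-\mathbb E^*\log\int V_n\,d\bar p\le K-\mathbb E^*\!\int\log V_n\,d\bar\nu\le K+\tfrac{13}2Kn\eta.\tag{7.10}$$
The second inequality uses $\bar p\ge e^{-K}\bar\nu$ and Jensen's inequality. The third uses (7.8).

Next we compare $\hat F_t$ with $\bar F_t$. Condition on the past and normalise $W_t$ to have $\bar p$-mean one. Writing $\mathrm{av}$ for the average over the $n_0$ fresh points,
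$$\hat F_t-\bar F_t=\big(\mathrm{av}(W_tF_t)-\bar F_t\big)+\hat F_t\big(1-\mathrm{av}(W_t)\big).$$
For $t<\tau$, its conditional mean square is thus at most $4R_0^2\chi_t/n_0$, where
$$\chi_t=\frac{\int V_t^2\,d\bar p}{(\int V_t\,d\bar p)^2}\le\iint V_t(\omega)^2\,V_t(\omega')^{-2}\,d\bar p\,d\bar p.$$
In each round the conditional mean of the last integrand is multiplied by at most
$$\exp\big(2\eta|\Delta_l(\omega)-\Delta_l(\omega')|^2+\eta|\Delta_l(\omega')|^2\big)\le e^3.$$
Hence $\mathbb E^*\chi_t\le e^{3n}$, and the mean square sampling error is at most 1. Together with (7.10),
$$\eta\,\mathbb E^*\sum_{t<\tau}|\hat F_t-F_t^*|^2\le C(1+T)K.\tag{7.11}$$

*Step 5: conclusion.* Take $T=512/(c_2\gamma)$. Sum (7.6) up to $\tau$ and use (7.11). If $C_1$ is large enough in terms of $T$, then
$$\mathbb E^*\Psi_\tau+\frac{c_2\eta}{16}\,\mathbb E^*\sum_{t<\tau}\Psi_t\le4L+C(1+T)K\le8L.$$
The first term shows that $\mathbb P^*(\Psi_\tau>32L)\le1/4$. If the process never leaves $(\gamma L,32L]$, then $\frac{c_2\eta}{16}\sum_{t<\tau}\Psi_t\ge32L$, so this also has probability at most $1/4$.

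The event $B=\{\Psi_\tau\le\gamma L\}$ therefore has $\mathbb P^*(B)\ge1/2$. Data processing gives
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\ge\mathbb P^*(B)\log\frac1{\mathbb P(B)}-\log2.$$
By (7.7), $\mathbb P(B)\ge e^{-n/4}/4$. Step 3 of the algorithm selects the index $\tau$ with probability $1/(n+1)$, and $n\le CTL$. ∎

### Proof of Lemma 3.5

Choose coordinates in which $\Lambda\Lambda^{\mathsf T}=I$, $\mu=0$ and $\Sigma=\operatorname{diag}(\lambda_i)$. The centre $m$ of $Q$ has coordinates
$$m_i=a_ix_i'+\mathbf e_i,\qquad a_i=\frac{\lambda_i-1}{\lambda_i+s},$$
where $\mathbf e$ is $-(1+s)/\sqrt s$ times the error of $\hat v$.

Since $(1+s)^2/s\le5$, Lemma 3.3 gives $\mathbb E|\mathbf e|^2\le65K$ when $x'\sim\nu$. By two applications of Markov's inequality, the set
$$U'=\big\{x'\in U:\ \mathbb P(|\mathbf e|^2\le260K\mid x')\ge\tfrac12\big\}$$
has $\varphi(U')\ge\varepsilon/2$.

Call $i$ *long* if $\lambda_i>2$ and *short* otherwise. From the definition of $\Psi$,
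$$\sum_{\rm long}(1+\log\lambda_i)+\sum_{\rm short}\big[(\lambda_i-1)^2+\lambda_i-1-\log\lambda_i\big]\le C\Psi.\tag{7.12}$$

We now couple $x'\sim\varphi$ with a test point $x\sim\varphi$. Write $x_i'=\sqrt{\lambda_i}\,z_i'$ and $x_i=\sqrt{\lambda_i}\,z_i$, where
$$z_i=\sigma_iz_i'+\sqrt{1-\sigma_i^2}\,z_i''.$$
Here $z''$ is an independent standard Gaussian, $\sigma_i=1-1/\lambda_i$ for long $i$, and $\sigma_i=0$ for short $i$.

The Markov operator of this coupling is the square of the self-adjoint operator with correlations $\sqrt{\sigma_i}$. Jensen's inequality then gives $\mathbb P(x,x'\in U')\ge\varphi(U')^2$. Hence
$$B=\{x,x'\in U',\ |\mathbf e|^2\le260K\}\quad\text{has probability at least }\varepsilon^2/8.$$

We bound two log-ratios. Since $1-\sigma_i^2\ge1/\lambda_i$ for long $i$, the log-density of the coupling with respect to $\varphi\otimes\varphi$ is at most
$$\tfrac12\sum_{\rm long}(\log\lambda_i+z_i^2).\tag{7.13}$$
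The second log-ratio is
$$\log\frac{\varphi(x)}{Q(x)}=\tfrac12\sum_i\big[(x_i-m_i)^2-z_i^2-\log\lambda_i\big].\tag{7.14}$$

For long $i$ we have $|\sigma_i-a_i|\le3/\lambda_i$ and $\lambda_i(1-\sigma_i^2)\le2$. The long indices therefore contribute at most $\sum_{\rm long}(18z_i'^2+4z_i''^2+\mathbf e_i^2)$ to (7.14).

The short indices contribute
$$\tfrac12\sum_{\rm short}\big[\lambda_i-1-\log\lambda_i+(\lambda_i-1)(z_i^2-1)+m_i^2\big]-\sum_{\rm short}\sqrt{\lambda_i}\,z_im_i.$$
For these indices $|\lambda_i-1|\le1$ and $m_i^2\le8(\lambda_i-1)^2z_i'^2+2\mathbf e_i^2$. The short $z_i$ are independent of $m$. Given $m$, the last sum is therefore centred normal with variance at most $2\sum_{\rm short}m_i^2$.

Apply (7.2) to each of these quadratic forms and the normal tail bound to the last sum, with $\kappa=\log(C/\varepsilon^2)\le CK$. By (7.12), outside an event of probability $\varepsilon^2/16$, both (7.13) and (7.14) are at most $K_2:=C(\Psi+K)$ on $B$.

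Use (7.13) to pass to independent $x$ and $x'$. Then use $p\ge\alpha'\varphi$ on $U$ to pass to $x'\sim p$. For the actual output $Q$ we obtain
$$\mathbb E\,\varphi\big(U\cap\{Q\ge e^{-K_2}\varphi\}\big)\ge\alpha'\varepsilon^2e^{-K_2}/16.$$
A random variable in $[0,1]$ with mean at least $2v$ is at least $v$ with probability at least $v$. The lemma follows for a large enough $C_3$. ∎

### Proof of Lemma 3.6

Let $B=\{q_1<\theta\varphi\}$. Take independent $X_i\sim\varphi$ and put $X=(2X_1+2X_2-X_3)/3$. The coefficients sum to 1, and so do their squares. Thus $X\sim\varphi$, and its cross-covariance with each $X_i$ is $\sigma\Sigma$ with $|\sigma|\le2/3$.

By (7.3) and Markov's inequality, $\mathbb P(X_i\in B\mid X)>1/6$ with probability at most $36\,\delta^{18/13}$. Outside the union of these three events, $\mathbb P(X_1,X_2,X_3\notin B\mid X)\ge1/2$.

On $(B^c)^3$ we have $q_1^{\otimes3}\ge\theta^3\varphi^{\otimes3}$. Pushing this inequality forward gives, almost everywhere,
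$$q'(x)\ge\theta^3\varphi(x)\,\mathbb P(X_1,X_2,X_3\notin B\mid X=x).\qquad∎$$

### Proof of Proposition 3.2

Fix $\gamma=1/(40C_3)$, then $T=T(\gamma)$, and then $C_1=\max\{100,40C_3,C(\gamma)\}$. Choose $\varepsilon_0$ so that $108(25\varepsilon)^{18/13}\le\varepsilon$ for all $\varepsilon\le\varepsilon_0$. In this proof $\pi=f/\int f$.

*Truncation.* Take for $z_*$ the empirical upper $\varepsilon e^{-L}/2$ quantile of $f/q$ under $q$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $e^{CL}\log(1/\zeta')$ draws give (2.1) with probability at least $1-\zeta'/4$. Then $a\ge\varepsilon e^{-L}/4$. Also $z_*>0$, because the hypotheses give $q\{f>0\}\ge e^{-L}/2$.

Wherever $f\le z_*q$ we have $p\ge\pi$. Define
$$A=\{\pi\ge\alpha'\varphi,\ \ q\ge e^{-L}\varphi,\ \ f\le z_*q,\ \ p\le\varphi/\varepsilon\}.$$
The first two conditions fail on sets of $\varphi$-measure at most $20\varepsilon$ and $2\varepsilon$. By (2.1), the set where the second holds and the third fails has measure at most $\varepsilon$. By Markov's inequality, so does the set where the fourth fails. Thus
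$$\varphi(A^c)\le24\varepsilon,\qquad\alpha'\varphi\le p\le\varphi/\varepsilon\ \text{ on }A.$$

*Candidates.* We have $q\le\max_iQ_i$, with at most $e^L$ components. Some component therefore satisfies $\varphi\{Q_i\ge e^{-L}\varphi\}\ge e^{-L}/2$. For its Cholesky factor,
$$e^{-\Psi/2}\ge\int\sqrt{\varphi Q_i}\ge e^{-3L/2}/2,$$
so $\Psi\le4L$. Algorithm 4 chooses this component with probability at least $e^{-L}$.

Now fix $U\subseteq A$ with $\varphi(U)\ge\varepsilon$. Our constants give $C_3(\gamma L+K)\le L/20$. By Lemmas 3.4 and 3.5, with probability at least $p_0=e^{-CL}$ a candidate satisfies
$$\varphi\big(U\cap\{Q\ge e^{-L/20}\varphi\}\big)\ge e^{-L/20}.\tag{7.15}$$

Consider the cost of one candidate. Each probed point is drawn from $p$ independently of the parameters used to probe it. In whitened coordinates, the rejection step at $y$ accepts with probability $a\,p_s(y)/q_s(y)$, and $y\sim p_s$. The expected number of proposals per draw is therefore $1/a$.

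A candidate thus has expected cost at most $T_0=(de^L)^C$. Reject it if it uses more than $2T_0/p_0$ operations. By Markov's inequality, it still finishes and satisfies (7.15) with probability at least $p_0/2$.

*Selection.* Take $n_1=\lceil(2/p_0)\log(4e^L/\zeta')\rceil$. At most $(e^{L/10}+1)n_1$ candidates are examined. The quantities $a$ and $a\,p(E_Q\setminus E)$ are $q$-expectations of functions with values in $[0,1]$. By Hoeffding's inequality, $e^{CL}\log(1/\zeta')$ draws for each make all estimates as accurate as required, with probability at least $1-\zeta'/4$.

On that event, the kept candidates add disjoint sets of $p$-mass at least $e^{-L/10}$ to $E$. There are therefore at most $e^{L/10}$ of them.

Suppose that at some stage $U=A\setminus E$ has $\varphi(U)\ge\varepsilon$, and that a candidate satisfies (7.15). On the set appearing in (7.15),
$$Q\ge e^{-L/20}\varepsilon\hat p/2\ge e^{-L/10}\hat p.$$
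This set has $p$-mass at least $\alpha'e^{-L/20}\ge3e^{-L/10}$, so the candidate is kept. By the choice of $n_1$ and a union bound over the stages, the loop ends with $\varphi(A\setminus E)<\varepsilon$, except with a further probability $\zeta'/4$.

*Recombination.* On $A\cap E$,
$$q_1\ge e^{-L/5}\hat p\ge e^{-L/5}\alpha'\varphi/2\ge e^{-L/4}\varphi.$$
So $q_1$ $(e^{-L/4},25\varepsilon)$-covers $\varphi$. By Lemma 3.6 and the choice of $\varepsilon_0$, the output $q'$ $(2e^{-L},\varepsilon)$-covers $\varphi$. It is a Gaussian mixture with at most $e^{3L/10}$ components. All sample sizes and time limits are deterministic, which gives the stated running time. ∎

### Proof of Theorem 3.1

Let $\pi_k$ and $\varphi_k$ be $\pi$ and $\varphi$ multiplied by the window $\exp(\langle Y_{\beta_k},x\rangle-\beta_k|x|^2/2)$ and normalised. Then $\varphi_0=\varphi$, and $\varphi_k$ is Gaussian with precision $P_k=\Sigma^{-1}+\beta_kI$ and some mean $m_k$.

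Suppose first that $X\sim\varphi$, so that $\varphi_k$ is the posterior law of $X$. We establish three events.

*(i) Every $\pi_k$ $(\alpha',20\varepsilon)$-covers $\varphi_k$.* Let $B=\{\pi<\alpha\varphi\}$. The sequence $\varphi_k(B)$ is a nonnegative martingale with mean at most $\varepsilon$. Let $S_k$ be the integral of the window under $\pi$ divided by its integral under $\varphi$. This is the likelihood ratio of the observations under the two priors, so it is a martingale with mean 1.

By Doob's inequality, with probability at least $9/10$ we have $\varphi_k(B)\le20\varepsilon$ and $S_k\le20$ for all $k$. Outside $B$, $\pi_k\ge(\alpha/S_k)\varphi_k$, which gives (i).

*(ii) $\|\varphi_{k+1}-\varphi_k\|_{TV}\le\varepsilon/3$ for every $k<k_*$.* Since $\beta_{k+1}-\beta_k=h(\beta_k+R^{-2})$, we have $P_k\preceq P_{k+1}\preceq(1+h)P_k$. Therefore
$$\mathrm{KL}(\varphi_{k+1}\|\varphi_k)\le\tfrac12dh+\tfrac12\big|P_k^{1/2}(m_{k+1}-m_k)\big|^2.$$
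The increment $m_{k+1}-m_k$ is centred Gaussian with covariance $P_k^{-1}-P_{k+1}^{-1}\preceq hP_k^{-1}$. The right side thus has second moment at most $Cd^2h^2$.

By Pinsker's and Markov's inequalities, one step violates (ii) with probability at most $Cd^2h^2/\varepsilon^4$. Since $k_*\le C\ell_0/h$, a small enough constant in the definition of $h$ makes the total at most $1/40$.

*(iii) The initial Gaussian is within $\varepsilon$ of $\varphi_{k_*}$ in total variation.* A direct computation gives
$$\mathbb E\,\mathrm{KL}\big(\varphi_{k_*}\,\big\|\,\mathcal N(Y_{\beta_*}/\beta_*,I/\beta_*)\big)=\tfrac12\log\det(I+\Sigma^{-1}/\beta_*)\le\varepsilon^2/20.$$
By the same two inequalities, (iii) fails with probability at most $1/40$.

All three events hold with probability at least $0.85$ when $X\sim\varphi$. Since $\rho$ $(\alpha,\varepsilon)$-covers $\varphi$, they hold with probability at least $\alpha(0.85-\varepsilon)\ge0.8\alpha$ when $X\sim\rho$.

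Fix a path $Y$ with these properties, and use $\zeta'=1/(4(k_*+1))$ in Proposition 3.2. For any densities $\varphi,\psi$ we have $\varphi\{\psi<\varphi/2\}\le2\|\varphi-\psi\|_{TV}$. By (iii), the initial $q$ therefore $(e^{-L},2\varepsilon)$-covers $\varphi_{k_*}$.

If $q$ $(2e^{-L},\varepsilon)$-covers $\varphi_{k+1}$, then (ii) gives
$$\varphi_k\{q<e^{-L}\varphi_k\}\le\varphi_k\{q<2e^{-L}\varphi_{k+1}\}+\varphi_k\{\varphi_{k+1}<\varphi_k/2\}\le2\varepsilon.$$
Together with (i), this lets us apply Proposition 3.2 at each level in turn. With conditional probability at least $3/4$, the last mixture $(2e^{-L},\varepsilon)$-covers $\varphi$.

Each repetition thus succeeds with probability at least $\alpha/2$. By Chernoff's bound, a fraction at least $\alpha/4$ of them succeed, with probability at least $1-\zeta$. By Markov's inequality, outside a set of $\varphi$-measure $2\varepsilon$, at least half of the successful mixtures are at least $2e^{-L}\varphi$. There the average is at least $\alpha e^{-L}\varphi/4\ge(\alpha\varepsilon)^C\varphi$.

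The bounds on time and size follow from Proposition 3.2, $e^L=(20/(\alpha\varepsilon))^{C_1}$ and $k_*\le Cd^2\ell_0^2/\varepsilon^4$. ∎

## 8. Proofs for Section 4

### Proof of Theorem 4.1

Let $\theta_1$ be the covering level in Theorem 3.1, and put $\theta=\alpha\varepsilon\theta_1$. By Fubini's theorem and Markov's inequality, with probability at least $1-\zeta$ the Gaussians in (b) that $q$ fails to cover have $\mathbb M$-mass at most $\varepsilon$. We work on this event.

*Part 1.* For each covered $\varphi$,
$$\varphi\{q<\theta\pi\}\le\varphi\{q<\theta_1\varphi\}+\varphi\{\pi>\varphi/\varepsilon\}\le3\varepsilon.$$
Condition (a) now gives $\pi\{q<\theta\pi\}\le\delta+b(\delta/b+\varepsilon+3\varepsilon)\le6\delta$.

*Part 2.* Couple the chain with a stationary copy, using common proposals and common uniform variables. By part 1, both initial points have $\pi/q\le1/\theta$, except with probability $12\delta$.

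Consider the first step at which the uniform variable is at most $\theta\pi(y)/q(y)$, where $y$ is the proposal. All earlier proposals have $\pi/q\le1/\theta$, so both current points do too. Both chains therefore accept at this step, and they agree from then on. Each step has this property independently, with probability
$$\int\min\{q,\theta\pi\}\ge\theta(1-6\delta)\ge\theta/2.$$
The coupling inequality gives the claim.

*Part 3.* Split the average of $\pi/q$ according to whether $\pi/q\le1/\theta$. The first part has mean in $[1-6\delta,1]$ and variance at most $\delta^2/8$. It lies within $\delta$ of its mean with probability at least $7/8$. The second part is nonnegative with mean at most $6\delta$, so it is at most $48\delta$ with probability at least $7/8$. ∎

### Proof of Corollary 4.2

Let $\mathbb M$ be the mixing measure of $q^*$, so that (a) holds. The components of weight less than $\delta/(Nb)$ have total weight at most $\delta/b$. Every other component $\varphi$ satisfies $\min\{\pi,\rho\}\ge\delta\varphi/(Nb^3)$ everywhere. Thus (b) holds with $\alpha=\delta/(Nb^3)$ and $\varepsilon=\min\{\varepsilon_0,\delta/b\}$. Apply Theorems 3.1 and 4.1. ∎
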